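# On the Kernel Rule for Noisy Sampled Curves: Universal Consistency and a Sharp Sampling Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random continuous curve with a binary label is recorded at $m=m_n\to\infty$ equally spaced times, with independent Gaussian errors of fixed variance $\sigma^2$. We apply the moving window rule, with the empirical $L^2$ distance, to $n$ such records and compare its error with the Bayes risk of the complete curve. If $\sigma=0$, no deterministic sequence of smoothing factors is universally consistent. If $\sigma>0$, a deterministic sequence $(h_n)$ is universally consistent if and only if $h_n=O(m^{-1/4})$ and $\liminf h_nn^{1/m}>\sigma$. For $\sigma>0$ and curves of Hölder smoothness $\alpha$, a universally consistent choice exists if and only if $m\log m\le\beta\log n+O(m)$, where $\beta=\max(4,8\alpha+2)$. The critical number of measurements per curve is thus asymptotic to $\beta\log n/\log\log n$. Above it, one distribution with zero Bayes risk makes the rule inconsistent for every data-dependent choice of a global smoothing factor.

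*Index Terms*: Classification, kernel rule, functional data, measurement error, universal consistency.

*AMS Classification*: 62G08, 62H30, 62R10.

## 1 Introduction

Functional data reach the statistician as finite lists of imprecise measurements. It is natural to regard this as one more obstacle, on top of infinite dimension. We show that, for the simplest kernel classifier, measurement errors can remove the obstacle created by infinite dimension, and we determine when they do.

Let $X$ be a random element of $C[0,1]$ with law $\mu$, and let $Y\in\{0,1\}$ be its label. Write $\eta(x)=\mathbf P\{Y=1\mid X=x\}$. The Bayes rule is $g^*=\mathbf 1_{\{\eta>1/2\}}$ and its error is $L^*$. The *record* of $X$ is the vector

$$Z=\big(X(j/m)+\sigma\varepsilon_j\big)_{1\le j\le m},\tag{1.1}$$

where $\varepsilon$ is a standard Gaussian vector independent of $(X,Y)$. Throughout, $\sigma\ge0$ is fixed and $m=m_n\to\infty$. The data are $n$ independent copies $(Z_i,Y_i)$ of $(Z,Y)$.

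Let $|z|$ be the Euclidean norm, $\|z\|=|z|/\sqrt m$ the empirical $L^2$ norm, and $B_{z,h}=\{y:\|y-z\|\le h\}$. The *moving window rule* with smoothing factor $h>0$ is

$$g_{n,h}(z)=\begin{cases}1&\text{if }\sum_{i=1}^n(2Y_i-1)\mathbf 1_{\{Z_i\in B_{z,h}\}}>0,\\0&\text{otherwise.}\end{cases}\tag{1.2}$$

Its error $L_n(h)=\mathbf P\{g_{n,h}(Z)\ne Y\mid\text{data}\}$ is at least $L^*$. The rule is *consistent* if $\mathbf EL_n(h_n)\to L^*$. We call it *strongly consistent* if $\sum_n\mathbf P\{L_n(h_n)>L^*+\delta\}<\infty$ for all $\delta>0$. This gives almost sure convergence however the errors for different $n$ are coupled. Either property is *universal* on a class of curves if it holds for all distributions of $(X,Y)$ with $X$ in that class.

In a fixed dimension $d$, the conditions $h_n\to0$ and $nh_n^d\to\infty$ give universal consistency (Devroye and Krzyżak [8]; see also [7], Chapter 10). Abraham, Biau and Cadre [1] showed that universality is lost for completely observed functions. They proved consistency under an entropy condition and the assumption that the averages of $\eta$ over small balls converge to $\eta$. In their Remark 1 they raised the problem of discretely observed, noisy curves.

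The differentiation assumption is restrictive. Counterexamples go back to Preiss [17], and Preiss, Riss and Tišer [18] give a particularly strong one. Wang, Yu, Zhang, Zhang and Zhao [20] characterize the Gaussian laws on a Hilbert space for which the assumption holds for every $\eta$; Brownian motion is not among them. Cérou and Guyader [5] and Pestov [16] study the corresponding obstruction for nearest neighbors.

Universal consistency can be recovered by other procedures, such as filtering with a validated dimension [2] or prototype rules [10, 13]. For discretely observed curves, Carroll, Delaigle and Hall [4] study the effect of presmoothing on centroid and quadratic classifiers, and [21] gives rates that cease to depend on the grid once it is fine enough. We know of no earlier characterization of universal consistency for (1.1)–(1.2).

Section 2 shows that with exact measurements every deterministic sequence $(h_n)$ fails for some distribution, however slowly $m$ grows. Section 3 contains the main results. With noise, the unmodified rule can be universally consistent, with no assumption on $\eta$. It loses this property when the curves are measured too often, and we locate the transition for every Hölder class. The proofs of these results are in Section 4.

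## 2 Non-universal consistency with exact measurements

**Theorem 2.1** *Let $\sigma=0$. For every deterministic sequence $(h_n)$ there is a distribution with infinitely differentiable curves such that $L^*=0$ and $\limsup_n\mathbf EL_n(h_n)>0$.*

The tools of the proof will also be used when $\sigma>0$.

**Preliminaries** For a law $\mu$ on $C[0,1]$, let $P_\mu(z,h)$ be the probability that the record of a curve drawn from $\mu$ falls in $B_{z,h}$. Let $\mathcal N$ be an infinite set of integers, and let $I_n$ be intervals of radii.

**Definition 2.1** *A nonatomic law $\mu_1$ and a purely atomic law $\mu_0$ form a* trap *for $(I_n)_{n\in\mathcal N}$ if, for some constant $C$, the record $Z$ of a curve drawn from $\mu_1$ satisfies*

$$P_{\mu_1}(Z,h)\le C\,P_{\mu_0}(Z,h)\quad\text{for all }h\in I_n\tag{2.1}$$

*with probability tending to one along $\mathcal N$.*

Given such laws, let $\mathbf P\{Y=1\}=\theta\in(0,1)$, and let $X$ have law $\mu_i$ given $Y=i$. The two laws are mutually singular, so $L^*=0$.

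**Lemma 2.1** *If (2.1) holds at a point $z$, and $\delta=C\theta/(1-\theta)$, then*

$$\mathbf P\{g_{n,h}(z)=1\text{ for some }h\in I_n\}\le6\sqrt\delta .$$

**Proof** We may assume $\delta\le1/36$. Let $N(h)$ count the records in $B_{z,h}$, and let $N_1(h)$ count those with label 1. Denote their means by $u(h)$ and $u_1(h)$, so that $u_1\le\delta u$ on $I_n$.

Put $A=(8\delta)^{-1/2}$ and $M=1/(A\delta)$. By Daniels' inequality [6] for empirical distribution functions, $N_1(h)\le Au_1(h)$ for all $h$, except with probability at most $1/A$. When this bound holds, a vote for 1 at some $h\in I_n$ forces

$$u(h)\ge M\quad\text{and}\quad N(h)<2N_1(h)\le u(h)/4.\tag{2.2}$$

For $i\ge0$, let $s_i$ be the least radius with $u(s_i)\ge2^iM$, when there is one. If (2.2) holds and $2^iM\le u(h)<2^{i+1}M$, then $N(s_i)\le u(s_i)/2$. By Chebyshev's inequality, these events have total probability at most $\sum_i4/(2^iM)=8A\delta$. Finally, $1/A+8A\delta\le6\sqrt\delta$. ∎

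**Example** The following tree adapts the construction of Preiss [17] used in [5]. Put $N_k=(k+1)^7$ and $p_k=(N_1\cdots N_k)^{-1}$, with $p_0=1$. List the functions $\sqrt2\cos(2\pi lt)$, $l\ge1$, in lexicographic order as $e_{k,j}$, where $k\ge1$ and $1\le j\le N_k$.

Let $J_k$ be independent and uniform on $\{1,\dots,N_k\}$. For positive numbers $a_k$ decreasing at least geometrically, set

$$X=\sum_{k\ge1}a_ke_{k,J_k},\qquad X^{k}=\sum_{l<k}a_le_{l,J_l}.\tag{2.3}$$

The frequencies grow polynomially in $k$, so each derivative of these curves is uniformly bounded. Let $\mu_1$ be the law of $X$. Let $\mu_0$ be the mixture of the laws of the $X^k$, $k\ge 1$, with weights $1/(k(k+1))$. Then $\mu_1$ is nonatomic, $\mu_0$ is purely atomic, and each value of $X^k$ has $\mu_0$-mass

$$M_k=\frac{p_{k-1}}{k(k+1)}\ge(k+1)^5p_k.\tag{2.4}$$

**Proof of Theorem 2.1** If $\liminf h_n>c>0$, let $Y$ be a fair coin and $X\equiv cY$. For large $n$ the rule gives both curves the same label, and its error is $1/2$.

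Otherwise, choose $n_1<n_2<\cdots$ with $m_{n_k}>2(N_1+\dots+N_k)$ and $h_{n_{k+1}}\le h_{n_k}/100$. Take $a_k=h_{n_k}/1.2$ in (2.3). At stage $n_k$, the sampled functions of the first $k$ levels are orthonormal for $\|\cdot\|$. Hence $X^k$ is within distance $1.02a_k$ of $X$. A curve whose indices first differ from those of $X$ at a level $j\le k$ is at distance at least

$$\sqrt2a_j-2\sqrt2\sum_{l>j}a_l>1.3a_k .$$

Therefore $P_{\mu_1}(Z,h_{n_k})\le p_k\le M_k\le P_{\mu_0}(Z,h_{n_k})$. Lemma 2.1 with small $\theta$ gives $\mathbf EL_{n_k}(h_{n_k})\ge\theta/2$. ∎

## 3 Consistent classification from noisy measurements

### 3.1 Notation and assumptions

From now on $\sigma>0$. Let $\mathcal F_0=C[0,1]$. For $\alpha>0$, put $l=\lceil\alpha\rceil-1$ and let $\mathcal F_\alpha$ consist of the $l$ times differentiable functions with

$$[x]_\alpha=\max_{0\le i\le l}\sup_t|x^{(i)}(t)|+\sup_{s\ne t}\frac{|x^{(l)}(s)-x^{(l)}(t)|}{|s-t|^{\alpha-l}}<\infty .$$

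Set $\beta=\max(4,8\alpha+2)$. Our two conditions concern only the deterministic smoothing factors:

$$h_n=O\big(m_n^{-1/\beta}\big),\tag{C1}$$

$$\liminf_{n\to\infty}h_n\,n^{1/m_n}>\sigma .\tag{C2}$$

They take the place of $h_n\to0$ and $nh_n^d\to\infty$, respectively.

### 3.2 Examples

- If $m_n\le\beta\log n/\log\log n$, the choice $h_n=m_n^{-1/\beta}$ gives $h_nn^{1/m_n}\to\infty$. It satisfies both conditions and does not require knowledge of $\sigma$.

- For arbitrary continuous curves, $\beta=4$. This covers Brownian motion with any measurable $\eta$, including those for which the differentiation assumption of [1] fails.

- Smoothness up to order $1/4$ leaves $\beta$ unchanged. Lipschitz curves give $\beta=10$, and curves with a Lipschitz derivative give $\beta=18$.

### 3.3 Results

The first three theorems concern the model (1.1) and the rule (1.2), with $\sigma>0$ and $\alpha\ge0$.

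**Theorem 3.1** [CONSISTENCY] *Under* (C1) *and* (C2), *the rule is universally strongly consistent on $\mathcal F_\alpha$.*

**Theorem 3.2** [NECESSITY]

(i) *Let $\ell_n>0$ be such that $\ell_nm_n^{1/\beta}$ is unbounded. There is a distribution with $X$ in a bounded subset of $\mathcal F_\alpha$ such that $L^*=0$ and*

$$\limsup_{n\to\infty}\mathbf E\Big[\inf_{h\ge\ell_n}L_n(h)\Big]>0 .$$

*In particular,* (C1) *is necessary for a deterministic sequence to be universally consistent on $\mathcal F_\alpha$.*

(ii) *For $\alpha=0$,* (C2) *is necessary as well. Thus, for deterministic $(h_n)$, universal consistency on $C[0,1]$ and universal strong consistency on $C[0,1]$ are both equivalent to*

$$h_n=O(m_n^{-1/4})\quad\text{and}\quad\liminf_n h_nn^{1/m_n}>\sigma .$$

**Theorem 3.3** [SAMPLING THRESHOLD] *The following statements are equivalent.*

(a) *Some deterministic sequence $(h_n)$ makes the rule universally strongly consistent on $\mathcal F_\alpha$.*

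(b) *$\mathbf E[\inf_{h>0}L_n(h)]\to L^*$ for every distribution with $X\in\mathcal F_\alpha$.*

(c) *There is a constant $C$ such that $m_n\log m_n\le\beta\log n+Cm_n$ for all $n$.*

*In particular, they hold if $m_n\le\beta\log n/\log\log n$ for large $n$, and they fail if $\limsup_n m_n\log\log n/\log n>\beta$.*

Statement (b) allows $h$ to depend on the data and on the unknown distribution. Hence cross-validation of $h$ cannot move the threshold.

The positive effect of noise is not specific to Gaussian errors or to the $L^2$ distance.

**Theorem 3.4** [OTHER ERRORS AND NORMS] *Replace the $\sigma\varepsilon_j$ by i.i.d. centered errors with a finite fourth moment and a positive density $f$. Assume that $\log f$ has bounded continuous derivatives of orders two, three and four. Replace $\|\cdot\|$ by the empirical $L^p$ norm, $1\le p\le\infty$. If $h_n=O(m_n^{-1/4})$ and $h_nn^{1/m_n}\to\infty$, the rule is universally strongly consistent on $C[0,1]$.*

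This includes logistic errors, and Student errors with more than four degrees of freedom.

**Remark 1** The exponent $\beta$ has a statistical explanation. A narrow window weights a candidate curve $x$ by its likelihood, multiplied by a factor depending on the residual energy $|Z-x|^2$. This factor is harmless if the noise energy can be estimated from $Z$ to within $O(h^{-2})$. On $\mathcal F_\alpha$ it can be estimated to within $O_{\mathbf P}(m^{2/\beta})$, an order familiar from variance estimation [11] and nonparametric signal detection [14]. Wider windows favor the less dispersed class, a tendency that Hall, Marron and Neeman [12] identified for distance-based rules in high dimension.

**Remark 2** The negative results of this section concern Gaussian errors, the $L^2$ window, and one smoothing factor for all query points. They assert failure along a subsequence. They limit the rule and not the information in the data. For $\alpha=0$, the proof of Theorem 3.1 uses the grid only through the convergence of Riemann sums. One can therefore restore universal consistency by thinning a grid that is too fine, and by adding artificial noise if the measurements are exact.

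## 4 Proofs

Except in Section 4.5, we divide the curves and the radii by $\sigma$ and assume $\sigma=1$. Inside $|\cdot|$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, a curve stands for its vector of sampled values. The letters $c,C$ denote positive constants independent of $n$ and $h$. "With high probability" means with probability tending to one. The volume $v_h$ of $B_{z,h}$ satisfies $v_h\le(2\pi eh^2)^{m/2}$.

### 4.1 Preliminary results

Define $Q$, which depends on $m$ and $h$, by $Q(|y|^2)=\mathbf P\{\|y+\varepsilon\|\le h\}$. Then

$$P_\mu(z,h)=\int Q(|z-x|^2)\,\mu(\mathrm dx).$$

Put $\lambda=-2Q'/Q$ and $\kappa=1-\lambda$. Log-concavity properties of the noncentral chi-square distribution are known [9, 19]. We prove what we need.

**Lemma 4.1** *The function $\kappa$ is nonincreasing, and*

$$\frac{h^2}{h^2+1+(r+2)/m}\le\kappa(r)\le\min(1,h^2).\tag{4.1}$$

*If $m\to\infty$ and $r/m\to1$, then, uniformly in $h>0$,*

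$$\kappa(r)\to\kappa_\infty(h)=\min\Big\{1,\tfrac12\big(\sqrt{1+4h^2}-1\big)\Big\}.\tag{4.2}$$

**Proof** Let $u=mh^2/2$ and

$$t_k=\frac{e^{-u}u^{m/2+k}}{\Gamma(m/2+k+1)},\qquad c_k=\sum_{j\ge k}t_j=\mathbf P\{\chi^2_{m+2k}\le mh^2\}.$$

The Poisson representation of the noncentral chi-square law reads

$$Q(r)=e^{-r/2}\sum_{k\ge0}c_k\frac{(r/2)^k}{k!}.$$

Let $K$ have probabilities proportional to the terms of this series, and put $\gamma_k=c_{k+1}/c_k$. Then $\kappa(r)=\mathbf E\gamma_K$ and $\mathbf EK=r\kappa(r)/2$. With $\rho_k=t_{k+1}/t_k=mh^2/(m+2k+2)$, we have

$$\frac1{1-\gamma_k}=\frac{c_k}{t_k}=1+\rho_k+\rho_k\rho_{k+1}+\cdots.\tag{4.3}$$

Since $\rho_k$ decreases, so does $\gamma_k$, and $\rho_k/(1+\rho_k)\le\gamma_k\le\min(1,\rho_k)$. The law of $K$ increases stochastically with $r$, so $\kappa$ is nonincreasing. The upper bound in (4.1) is immediate. The lower bound follows from Jensen's inequality and $\mathbf EK\le r/2$.

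For (4.2), it suffices to consider sequences along which $h\to\bar h\in[0,\infty]$ and $\kappa(r)\to\bar\kappa$. Since $\kappa$ is nonincreasing,

$$\operatorname{Var}K=r\,\frac{\mathrm d}{\mathrm dr}\mathbf EK\le r/2.$$

Thus $2K/m\to\bar\kappa$ in probability, and $\rho_{K+i}\to\bar h^2/(1+\bar\kappa)$ for each $i$. By (4.3), $\gamma_K\to\min\{1,\bar h^2/(1+\bar\kappa)\}$ in probability. This limit must equal $\bar\kappa$, whence $\bar\kappa=\kappa_\infty(\bar h)$. ∎

In particular, $Q$ is nonincreasing, and $\log Q$ is concave and $1/2$-Lipschitz. Concavity gives

$$Q(r')\le Q(r)\exp\{-\lambda(r)(r'-r)/2\}\qquad(r,r'\ge0).\tag{4.4}$$

The next lemma is a version of Doob's posterior consistency argument.

**Lemma 4.2** *Let $W=(X(j/m)+\zeta_j)_{j\le m}$, where $\zeta$ is independent of $X$ and has centered, uncorrelated coordinates with uniformly bounded variances. Then $\mathbf E[\eta(X)\mid W]\to\eta(X)$ in $L^2$.*

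**Proof** For each $t$, $m^{-1}\sum_{j\le mt}W_j\to\int_0^tX$ in probability. These integrals generate the Borel $\sigma$-field of $C[0,1]$. Hence $\eta(X)$ can be approximated in $L^2$ by bounded continuous functions of finitely many of them. Each such function is an $L^2$ limit of functions of $W$, and the conditional expectation is the best approximation by a function of $W$. ∎

Let $\bar\eta_n(z)=\mathbf P\{Y=1\mid Z\in B_{z,h_n}\}$. The last lemma follows the scheme of [1, 8]. It holds for any norm and any error law.

**Lemma 4.3** *Suppose that $\bar\eta_n(Z)-\eta(X)\to0$ and $nP_\mu(Z,h_n)\to\infty$ in probability, and that $m=o(\log n)$. Then the rule is strongly consistent.*

**Proof** Let $s_n(z)$ be the sum in (1.2) divided by $nP_\mu(z,h_n)$. Since $Y$ and $Z$ are independent given $X$,

$$L_n(h_n)-L^*\le D_n:=\mathbf E\big[\,|s_n(Z)-2\eta(X)+1|\;\big|\;\text{data}\big].$$

For fixed $z$, the variable $s_n(z)$ has mean $2\bar\eta_n(z)-1$. Its mean absolute deviation is at most $\min\{2,(nP_\mu(z,h_n))^{-1/2}\}$. Hence $\mathbf ED_n\to0$.

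A ball $B_{y,h_n}$ is covered by at most $5^m$ balls $B$ of radius $h_n/2$, and $P_\mu(z,h_n)\ge\mathbf P\{Z\in B\}$ for $z\in B$. Therefore

$$\mathbf E\big[\mathbf 1_{\{Z\in B_{y,h_n}\}}/P_\mu(Z,h_n)\big]\le5^m.$$

Changing one observation thus changes $D_n$ by at most $2\cdot5^m/n$. McDiarmid's inequality [15] gives

$$\mathbf P\{D_n>\mathbf ED_n+\delta\}\le\exp\{-n\delta^2/(2\cdot25^m)\},$$

which is summable. ∎

### 4.2 Proof of Theorem 3.1

Write $h=h_n$. The assumptions imply $h\to0$ and $n^{1/m}\to\infty$, so $m=o(\log n)$. We check the other two conditions of Lemma 4.3.

*Step 1: estimating the noise energy.* We construct a statistic $T(Z)\ge0$ such that $\Delta=|Z-X|^2-T(Z)$ satisfies

$$\mathbf Ee^{h^2\Delta}=O(1),\qquad h^2\Delta=O_{\mathbf P}(1).\tag{4.5}$$

Recall that $\mathbf Ee^{s(\chi^2_d-d)}\le e^{2ds^2}$ for $0\le s\le1/4$. If $\alpha\le1/4$, then $mh^4=O(1)$ and $T=m$ works.

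If $\alpha>1/4$, split $[0,1]$ into $k=\lceil m^{4/\beta}\rceil$ equal intervals. Let $E\subset\mathbb R^m$ be the space of sampled piecewise polynomials of degree less than $\lceil\alpha\rceil$ on this partition. Let $d=\dim E$, and let $\Pi$ be the orthogonal projection onto $E^\perp$. Then $dh^4=O(1)$, and Taylor's formula gives

$$|\Pi X|^2\le[X]_\alpha^2\,mk^{-2\alpha}\le[X]_\alpha^2\,m^{2/\beta}.$$

Take $T(Z)=|\Pi Z|^2+d$. Conditionally on $X$, we can write

$$\Delta=(\chi_d^2-d)-|\Pi X|^2-2|\Pi X|G\le(\chi^2_d-d)+G^2,$$

with $G$ standard Gaussian and independent of $\chi^2_d$. The inequality gives the first part of (4.5). The equality gives the second part, because $[X]_\alpha<\infty$ almost surely and $h^2m^{2/\beta}=O(1)$.

*Step 2: the bias.* Write $Q(r)=e^{-r/2}F(r)$. By (4.1), $\log F$ is nondecreasing and $h^2/2$-Lipschitz.

Given $Z$, draw $X'$ independently of $X$ from the conditional law of $X$ given $Z$. This law is proportional to $e^{-|Z-x|^2/2}\mu(\mathrm dx)$. Setting $w=F(|Z-X'|^2)/F(T(Z))$, we obtain

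$$\bar\eta_n(Z)-\eta(X)=\frac{\mathbf E[w\,(\eta(X')-\eta(X))\mid X,Z]}{\mathbf E[w\mid Z]}.\tag{4.6}$$

The pairs $(X',Z)$ and $(X,Z)$ have the same law. Therefore (4.5) gives

$$\mathbf Ew^2\le1+\mathbf Ee^{h^2\Delta}=O(1),\qquad\log w=O_{\mathbf P}(1).$$

By Lemma 4.2, $\mathbf E(\eta(X')-\eta(X))^2\to0$. By the Cauchy–Schwarz inequality, the numerator in (4.6) tends to zero in $L^1$. For the denominator, the conditional Markov inequality gives

$$\mathbf P\{\mathbf E[w\mid Z]\le\delta^2\}\le\mathbf P\{w\le\delta\}+\delta .$$

It is thus bounded away from zero in probability, and (4.6) tends to zero in probability.

*Step 3: the mass of the window.* Let $p$ be the density of $Z$ and $\phi$ the standard Gaussian density on $\mathbb R^m$. Since $\phi(y+u)+\phi(y-u)\ge2\phi(y)e^{-|u|^2/2}$,

$$P_\mu(z,h)\ge v_he^{-mh^2/2}p(z).$$

Choose $\delta>0$ with $hn^{1/m}\ge1+2\delta$ for large $n$. Let $(x_i)$ be dense in $C[0,1]$, and put $A=\bigcup_{i\le m}B_{x_i,1+\delta}$. Then $Z\in A$ with high probability, and

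$$\operatorname{vol}A\le m\,v_h\big((1+\delta)/h\big)^m.$$

Moreover, $\mathbf P\{Z\in A,\ p(Z)\le1/(m\operatorname{vol}A)\}\le1/m$. With high probability, therefore,

$$nP_\mu(Z,h)\ge m^{-2}e^{-mh^2/2}\Big(\frac{1+2\delta}{1+\delta}\Big)^m,$$

and the right side tends to infinity. ∎

### 4.3 Proof of Theorem 3.2

We build one trap for wide windows and another for narrow ones.

**Lemma 4.4** *Take $a_k^2=(2/3)^k$ in (2.3). There is $h_0\in(1,\sqrt2)$ such that the resulting laws form a trap for $I_n=[h_0,\infty)$ along all integers.*

**Proof** Put $\tau_k=\sum_{l\ge k}a_l^2=3(2/3)^k$ and $D(x)=\int_0^1(X-x)^2$. Thus $D(X^k)=\tau_k$.

Consider a complete curve $x$ of the tree. If fewer than $k$ of its first $k+5$ indices agree with those of $X$, then at least six disagree, and $D(x)\ge2\sum_{l=k}^{k+5}a_l^2>1.8\tau_k$. Since $N_l$ increases, (2.4) yields

$$\mu_1\{x:D(x)<1.8\tau_k\}\le\binom{k+5}5p_k\le M_k.\tag{4.7}$$

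Let $A$ be a large constant, to be fixed below. Let $k_*$ be the largest $k$ with $m\tau_k\ge A\log k$. Then $k_*\to\infty$, $k_*=O(\log m)$, and $m\tau_{k_*}\le3A\log k_*$ for large $m$.

Each $\langle\varepsilon,e_{k,j}\rangle$ is centered Gaussian with variance at most $2m$. Hence

$$|\langle\varepsilon,e_{k,j}\rangle|\le6\sqrt{m\log(k+k_*)}\quad\text{for all }k,j,$$

except with probability at most $2\sum_k(k+1)^7(k+k_*)^{-9}\to0$. Assume that these bounds hold.

Let $x$ be a complete curve of the tree or one of the $X^k$. Sum the bounds over the levels, starting from the first level at which $x$ differs from $X$, or from $k_*$ if that is smaller. Since the $a_k$ decrease geometrically,

$$|\langle\varepsilon,X-x\rangle|\le C\sqrt{m\log k_*}\,\max\{D(x),\tau_{k_*}\}^{1/2},$$

with $C$ independent of $A$. Also, $\big||X-x|^2-mD(x)\big|\le C$, because the curves are uniformly bounded and uniformly Lipschitz. As $\log k_*\le m\tau_{k_*}/A$, we can fix $A$ so that, for large $m$,

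$$\big||Z-x|^2-|\varepsilon|^2-mD(x)\big|\le\frac m{20}\max\{D(x),\tau_{k_*}\}.\tag{4.8}$$

For $1\le k\le k_*$, consider the shell $1.8\tau_{k+1}\le D(x)<1.8\tau_k$. On it $D(x)\ge1.2\tau_k$, so (4.8) gives $|Z-x|\ge|Z-X^k|$. By (4.7) and the monotonicity of $Q$, the shell contributes at most $M_kQ(|Z-X^k|^2)$ to $P_{\mu_1}(Z,h)$. Together these shells contribute at most $P_{\mu_0}(Z,h)$.

The curves with $D(x)\ge1.8\tau_1$ are farther from $Z$ than $X^1=0$, which has $\mu_0$-mass $1/2$. They contribute at most $2P_{\mu_0}(Z,h)$.

The remaining curves have mass at most $M_{k_*+1}\le k_*^{-7}M_{k_*}$. Put $r=|Z-X^{k_*}|^2$. By (4.8), they satisfy

$$r-|Z-x|^2\le1.1\,m\tau_{k_*}\le4A\log k_*.$$

By (4.4), their contribution is at most $k_*^{2A\lambda(r)-7}M_{k_*}Q(r)$.

Choose $h_0\in(1,\sqrt2)$ with $1-\kappa_\infty(h_0)<1/A$. Since $r/m\to1$ in probability, (4.2) shows that with high probability $\lambda(r)\le1/A$ for all $h\ge h_0$. Then (2.1) holds with $C=4$. ∎

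**Lemma 4.5** *Let $\alpha\ge1/4$ and $h_0\in(1,\sqrt2)$. Suppose that $\omega=\omega_n\to\infty$ along $\mathcal N$, with $\omega\le m^{1/\beta}$. There is a trap for $I_n=[\omega m^{-1/\beta},h_0]$, along an infinite subset of $\mathcal N$, whose curves satisfy $[x]_\alpha\le1$.*

**Proof** *Step 1: one scale.* We use bumps with random signs, as in lower bounds for testing [14]. Fix a smooth function $\varphi$ supported in $(-1/2,1/2)$ and equal to 1 on $[-1/4,1/4]$. Put

$$q=\lceil m^{1-4/\beta}\rceil,\qquad d=\lfloor m/q\rfloor-1\asymp m^{4/\beta},\qquad b=\omega^{-1/2}m^{-1/\beta}.$$

The functions $\varphi_i(t)=\varphi(mt/q-i)$, $1\le i\le d$, have disjoint supports, and $|\varphi_i|^2\ge q/4$. The functions $u_i=\varphi_i/|\varphi_i|$ thus have orthonormal sampled vectors.

With independent fair signs $\xi_i$, let $V=b\sum_i\xi_iu_i$. Since $\beta=8\alpha+2$,

$$[V]_\alpha\le Cbq^{-1/2}(m/q)^\alpha\le Cbm^{1/\beta}=C\omega^{-1/2}\to0.$$

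Put $y=V+\varepsilon$, $r=|y|^2$ and $y_i=\langle y,u_i\rangle$. Then $r/m\to1$ in probability. The sum $\sum_iy_i^2$ has mean $d+db^2=d+o(\sqrt d)$ and variance $O(d)$. By Lemma 4.1, the following bounds hold with high probability, simultaneously for all $h\in I_n$:

$$\sum_iy_i^2\le d+\omega\sqrt d,\qquad\lambda(r)\ge c,\qquad\kappa(r)\ge h^2/5\ge c\,\omega^2/\sqrt d .$$

Let $V'$ be an independent copy of $V$, and let $\mathbf E'$ average over $V'$. Write $\lambda,\kappa$ for the values at $r$. By (4.4) and $\cosh s\le e^{s^2/2}$, for large $n$,

$$\begin{aligned}\frac{\mathbf E'Q(|y-V'|^2)}{Q(r)}&\le e^{-\lambda db^2/2}\prod_i\cosh(\lambda by_i)\\&\le\exp\Big\{-\frac{\lambda b^2}2\Big(d-\lambda\sum_iy_i^2\Big)\Big\}\\&\le\exp\Big\{-\frac{\lambda b^2}2\big(\kappa d-\omega\sqrt d\big)\Big\}\le e^{-c\omega}.\end{aligned}\tag{4.9}$$

The last inequality uses $b^2\sqrt d\asymp1/\omega$.

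*Step 2: adding a coarse component.* Let $S$ be a random continuous function with finitely many values, independent of $V$, whose law does not depend on $n$. We index $P$ by a random curve to mean its law. For the record $Z^\circ=S+y$ of $S+V$, we claim that

$$\sup_{h\in I_n}\frac{P_{S+V}(Z^\circ,h)}{P_S(Z^\circ,h)}\to0\quad\text{in probability along }\mathcal N.\tag{4.10}$$

On $\{S=s\}$, the denominator is at least $\mathbf P\{S=s\}Q(r)$. The contribution of $s$ to the numerator is controlled by (4.9). For another value $s'$, we have, uniformly in $V'$,

$$|Z^\circ-s'-V'|^2-r=m\int_0^1(s-s')^2+o_{\mathbf P}(m),$$

because $|V|=|V'|=o(\sqrt m)$. By (4.4), the contribution of $s'$ is at most $e^{-cm}Q(r)$ for all $h\in I_n$, with high probability. This proves (4.10).

*Step 3: a single distribution.* Put $S_0=0$. Inductively, choose $n_k\in\mathcal N$ larger than the previous indices, let $V_k$ be an independent perturbation built at stage $n_k$, and put $S_k=S_{k-1}+V_k$. Take $n_k$ so large that both of the following hold.

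- $[V_k]_\alpha\le2^{-k}/\max(1,m_{n_1},\dots,m_{n_{k-1}})$.
- With $S=S_{k-1}$, the supremum in (4.10) is at most $2^{-k}$ with probability at least $1-1/k$.

Let $\mu_1$ be the law of $X=\sum_kV_k$. Let $\mu_0$ be the mixture of the laws of the $S_{k-1}$ with weights $2^{-k}$. Then $\mu_0$ is purely atomic. No atom of $\mu_1$ can be heavier than the heaviest atom of $V_k$, whose mass tends to zero, so $\mu_1$ is nonatomic.

At stage $n_k$, the tail $\sum_{l>k}V_l$ has supremum norm at most $1/m$. On $\{|\varepsilon|\le2\sqrt m\}$, deleting such tails from the query and from a candidate curve changes their squared Euclidean distance by at most 16. This changes $Q$ by a factor of at most $e^8$, whatever $h$ is. With high probability, therefore, for all $h\in I_{n_k}$,

$$P_{\mu_1}(Z,h)\le e^8P_{S_k}(Z^\circ,h)\le e^82^{-k}P_{S_{k-1}}(Z^\circ,h)\le e^{16}P_{\mu_0}(Z,h).$$

This is (2.1). ∎

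**Proof of (i)** We may assume $\alpha\ge1/4$, since smaller values give the same $\beta$ and larger classes. Put $\omega_n=\min(\ell_n,1)m^{1/\beta}$, which tends to infinity along a subsequence. Take the traps of Lemmas 4.4 and 4.5, with the same $h_0$. Their ranges together cover $[\ell_n,\infty)$.

Let $R\ge1$ bound the supremum norms of all their curves, and translate one trap by the constant function $10R$. If $\|\varepsilon\|\le2$, a record from either trap is within distance $4R$ of all curves of that trap. It is at distance at least $6R$ from all curves of the other. Since $Q$ is nonincreasing, the window has no more mass under the other trap's class 1 than under its own class 0.

For $i=0,1$, let $\mu_i$ now be the equal mixture of the two class-$i$ laws. For a class-1 record from either trap, these mixtures satisfy (2.1) on that trap's range, with a fixed $C$ and with high probability along the subsequence.

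Given the data, let $\pi_n$ be the probability that a class-1 record from the first trap receives label 1 for some radius in that trap's range. Define $\pi_n'$ likewise for the second trap. Then

$$\inf_{h\ge\ell_n}L_n(h)\ge\frac\theta2(1-\pi_n-\pi_n').$$

By Lemma 2.1, $\mathbf E(\pi_n+\pi_n')\le12\sqrt{C\theta/(1-\theta)}+o(1)$. Taking $\theta$ small proves the claim. The necessity of (C1) follows with $\ell_n=h_n$. ∎

**Proof of (ii)** By (i), we may assume (C1), so that $h=h_n\to0$. Suppose that $\limsup hn^{1/m}\le1$ along an infinite set $\mathcal N$.

Let $Y\equiv1$ and $X=\sum_kV_k$, where the $V_k$ are independent. Each $V_k$ interpolates linearly between independent fair values $\pm2^{-k}$ at the points $j/m_{n_k}$, $0\le j\le m_{n_k}$. The indices $n_k\in\mathcal N$ are chosen below. Here $L^*=0$, and the rule errs exactly when the window is empty.

By (4.1), $Q(|y|^2)\le v_h\phi(y)e^{h^2|y|^2/2}$. On $\{|\varepsilon|\le2\sqrt m\}$ this gives

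$$P_\mu(Z,h)\le(2\pi eh^2)^{m/2}e^{8mh^2}p(Z).\tag{4.11}$$

Let $f_k$ be the density of $2^{-k}\xi_1+\varepsilon_1$, where $\xi_1$ is a fair sign. Its entropy is $H_k=\frac12\log(2\pi e)+3\delta_k$, where $3\delta_k>0$ is the mutual information between $\xi_1$ and this sum.

At stage $n_k$, the set $A=\{p>e^{-m(H_k-2\delta_k)}\}$ has volume at most $e^{m(H_k-2\delta_k)}$. Conditioning on the $V_l$ with $l\ne k$, we obtain

$$\mathbf P\{Z\in A\}\le e^{-m\delta_k}+\mathbf P\Big\{\prod_{j\le m}f_k(W_j)>e^{-m(H_k-\delta_k)}\Big\},$$

where the $W_j$ are i.i.d. with density $f_k$. This bound does not involve the other levels. By the law of large numbers, it tends to zero as $n_k\to\infty$.

Outside $A$, (4.11) gives

$$nP_\mu(Z,h)\le\big(hn^{1/m}e^{8h^2-\delta_k}\big)^m,$$

which tends to zero along $\mathcal N$. We can therefore choose increasing $n_k$ with $\mathbf EL_{n_k}(h_{n_k})\ge1-1/k$. Thus (C2) is necessary, and Theorem 3.1 completes the equivalence. ∎

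### 4.4 Proof of Theorem 3.3

Condition (c) says that $n^{-1/m}=O(m^{-1/\beta})$. Under it, $h_n=2n^{-1/m}$ satisfies (C1) and (C2), so (a) holds. Clearly (a) implies (b).

Suppose that (c) fails. Apply Theorem 3.2(i) with $\ell_n=n^{-1/m}/2$, and let $\theta=\mathbf P\{Y=1\}>0$. The density of a record is at most $(2\pi)^{-m/2}$. Hence the window of radius $\ell_n$ is nonempty with probability at most

$$n(e\ell_n^2)^{m/2}=(e/4)^{m/2}\to0.$$

An empty window produces label 0, so $\inf_{h<\ell_n}L_n(h)\ge\theta-o_{\mathbf P}(1)$. Since $\min(s,\theta)\ge\theta s$ for $s\in[0,1]$,

$$\mathbf E\inf_{h>0}L_n(h)\ge\theta\,\mathbf E\inf_{h\ge\ell_n}L_n(h)-o(1),$$

and (b) fails. The last assertion follows by substitution in $\log m-\beta(\log n)/m$, which increases with $m$. ∎

### 4.5 Proof of Theorem 3.4

We again apply Lemma 4.3, noting that $m=o(\log n)$. We first show that, for all real $u$,

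$$\int f(t)\log\frac{2f(t)}{f(t+u)+f(t-u)}\,\mathrm dt\le Cu^4.\tag{4.12}$$

Put $\psi=\log f$. The logarithm in (4.12) equals $-a-\log\cosh b$, where

$$a=\tfrac12\{\psi(t+u)+\psi(t-u)\}-\psi(t),\qquad b=\tfrac12\{\psi(t+u)-\psi(t-u)\}.$$

For $|u|>1$, it is enough to use $|a|\le Cu^2$. For $|u|\le1$, uniformly in $t$,

$$a=u^2\psi''(t)/2+O(u^4),\qquad b=u\psi'(t)+O(|u|^3).$$

Now use $\log\cosh b\ge b^2/2-b^4/12$, the bound $|\psi'(t)|\le C(1+|t|)$, and the finite fourth moment. The terms of order $u^2$ cancel, because $\int f(\psi''+\psi'^2)=\int f''=0$. This proves (4.12).

Let $U$ be uniform on $B_{0,h}$, independently of everything else, and put $W=Z+U$. Then $\bar\eta_n(W)=\mathbf E[\eta(X)\mid W]$. Given their absolute values, the coordinates of $U$ have independent fair signs. Also $\mathbf E|U_j|\le h$, so Borell's moment comparison for log-concave laws [3] gives

$$\mathbf EU_j^4\le C(\mathbf E|U_j|)^4\le Ch^4.$$

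By Lemma 4.2, $\bar\eta_n(W)-\eta(X)\to0$ in probability.

Let $\mathcal K$ be the Kullback–Leibler divergence of the law of $(X,Z)$ from that of $(X,W)$. Convexity and (4.12) give $\mathcal K\le C\sum_j\mathbf EU_j^4=O(1)$. For every measurable set $A$, the data processing inequality yields

$$\mathbf P\{(X,Z)\in A\}\log\frac1{\mathbf P\{(X,W)\in A\}}\le\mathcal K+\log2 .$$

Hence $\bar\eta_n(Z)-\eta(X)\to0$ in probability as well.

Finally, partition $\mathbb R^m$ into cubes of side $h$. Each has diameter at most $h$ in the empirical $L^p$ norm. At most $(\sqrt{2\pi e}\,(R+h)/h)^m$ of them meet $\{|z|\le R\sqrt m\}$. For each fixed $R$, it follows that

$$\mathbf E\Big[\frac{\mathbf 1_{\{|Z|\le R\sqrt m\}}}{nP_\mu(Z,h)}\Big]\le\Big(\frac{\sqrt{2\pi e}\,(R+h)}{hn^{1/m}}\Big)^m\to0 .$$

Since $|Z|/\sqrt m$ is bounded in probability, $nP_\mu(Z,h)\to\infty$ in probability. ∎
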